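\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cV}{\mathcal V}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\tO}{\widetilde O}
\newcommand{\br}{\mathbf r}
\newcommand{\bp}{\mathbf p}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}

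\title{Gap-Free Sparsification of Simplicial Complexes via Random Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simplicial complex with $m_k$ simplices of order $k$ and $m_{k+1}$ simplices of order $k+1$ can be sparsified by sampling according to generalized effective resistances. Savostianov, Schaub, Guglielmi and Tudisco approximate the sampling measure to additive error $\delta/m_{k+1}$ at cost $O(\delta^{-3}m_{k+1}^4m_k^{-3})$, with a constant that depends on the spectral resolution. With no assumption on the spectrum, general methods reach relative error $\delta$ in $\tO(\delta^{-2}(m_{k+1}+m_k^2))$ arithmetic operations. We reach relative error $\delta$ on every weighted complex in $\tO(\delta^{-2}(m_{k+1}+s^2))\,m_k^{o(1)}$ operations, where $s\le m_k$ measures the total relative variance of the local densities of states. For unit weights, $s$ is the sum of the inverse degrees of the $k$-simplices, so minimum degree $\Delta$ divides the quadratic term by $\Delta^2$. The cost is nearly linear for triangles and tetrahedra when degrees are proportional to the number of nodes. It is $(m_2+m_0^2)^{1+o(1)}$ for the triangles of any Vietoris--Rips complex in fixed dimension. We also improve the cost of the additive guarantee and give a subquadratic size--time trade-off for sparsifying arbitrary complexes. The method uses random cones to replace the down-Laplacian by an operator with the same kernel and a large spectral gap.
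\end{abstract}

\section{Introduction}

Simplicial complexes record interactions among groups of nodes, and their Hodge Laplacians carry the information used in topological data analysis and signal processing. The number of groups grows quickly with their size. One would therefore like to discard most simplices of order $k+1$ while keeping the up-Laplacian $L_k^\uparrow$ almost unchanged.

The right sampling probabilities are known: they are proportional to the generalized effective resistances. Their definition, however, involves the pseudo-inverse of the operator that one wants to simplify. This paper asks whether the density of a complex can itself make these probabilities cheaper to compute.

\paragraph{Related Work}
Spielman and Srivastava \cite{SS} introduced resistance sampling for graphs, where fast Laplacian solvers \cite{ST} make it run in nearly linear time. Osting, Palande and Wang \cite{OPW} extended the sampling theorem to simplicial complexes. Fast solvers for higher-order Laplacians are available under geometric or collapsibility assumptions \cite{CFM,BN,DZ}. In general, Ding, Kyng, Probst Gutenberg and Zhang \cite{DKPZ} showed that Laplacian systems of $2$-complexes are as hard as general sparse linear systems.

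Our starting point is the work of Savostianov, Schaub, Guglielmi and Tudisco \cite{SSGT}. They express resistances through local densities of states and approximate them by a kernel-ignoring decomposition (KID). For sufficiently dense complexes, their main theorem states that the sampling measure $\bp$ is approximated with
\begin{equation}\label{eq:kid}
\|\bp-\wh\bp\|_\infty\le \frac{\delta}{m_{k+1}}
\qquad\text{at cost}\qquad O\big(\delta^{-3}m_{k+1}^4m_k^{-3}\big).
\end{equation}
The hidden constant contains the height of a mollifier and a Lipschitz constant of the mollified densities. It thus depends on how finely the spectrum has to be resolved.

Resistances are leverage scores, so general numerical linear algebra also applies. Direct inversion costs $m_k^{\omega+o(1)}$, where the matrix multiplication exponent now satisfies $\omega\le 9/4$ \cite{OAI,Li}. Iterative row sampling \cite{LMP,CLM}, combined with conjugate gradients or Chebyshev iteration, gives relative error $\delta$ in
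\begin{equation}\label{eq:known}
\tO\big(\delta^{-2}\big(m_{k+1}+m_k\min\{m_k,\gamma^{-1/2}\}\big)\big)
\end{equation}
arithmetic operations. Here $\gamma$ is a lower bound on the spectral gap of the normalized up-Laplacian. This is the best general bound for relative error that we know. For sparse linear systems, Kelner \cite{Kel} recently matched the quadratic cost of conjugate gradients in bit complexity, up to logarithmic factors.

\paragraph{Overview of Approach and Main Results}
Our main result, Theorem~\ref{thm:main}, replaces both occurrences of $m_k$ in \eqref{eq:known} by a quantity $s\le m_k$ that we call the \emph{dispersion}, at the price of a factor $m_k^{o(1)}$. For unit weights $s=\sum_\sigma 1/\deg\sigma$, summed over the $k$-simplices. If all degrees are at least $\Delta$, the extra factor is not needed and the cost is
\[
\tO\big(\delta^{-2}\big(m_{k+1}+(m_k/\Delta)^2\big)\big),
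\]
whatever the spectral gap or the topology of the complex. Theorem~\ref{thm:add} treats the additive guarantee in \eqref{eq:kid}. Table~\ref{tab:compare} compares the bounds in the dense case.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\hline
method & error & $k=1$ & $k=2$\\ \hline
KID \cite{SSGT}, resolution treated as constant & additive & $m_0^6$ & $m_0^7$\\
direct inversion, $\omega=9/4$ & none & $m_0^{4.5}$ & $m_0^{6.75}$\\
Theorem~\ref{thm:add} & additive & $m_0^4$ & $m_0^6$\\ \hline
row sampling \eqref{eq:known}, no gap assumed & relative & $m_0^4$ & $m_0^6$\\
Theorem~\ref{thm:main}, no gap assumed & relative & $m_0^3$ & $m_0^4$\\ \hline
input size $m_{k+1}$ & & $m_0^3$ & $m_0^4$\\ \hline
\end{tabular}
\caption{Costs, up to subpolynomial factors, for constant $\delta$ and unit weights, when every $k$-simplex has degree proportional to the number $m_0$ of nodes.}
\label{tab:compare}
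\end{table}

The resistances depend only on the kernel of the down-Laplacian $L_{k+1}^\downarrow$. We construct an operator $H$ with the same kernel whose positive eigenvalues are bounded away from zero. To this end, each $k$-simplex picks a random coface and is expressed through the other faces of that coface, which form a cone over its boundary. The picks are coupled so that few simplices appear in any cone. This gives a small, sparse coarse problem that approximates each signal well \emph{in expectation}. Logarithmically many independent copies then approximate \emph{all} signals at once.

Several ingredients have precedents. Averaging over cones is used to prove coboundary expansion \cite{MW,Gro}. Pairing a simplex with the first available node in a global order is a standard discrete Morse matching \cite{Kah}. Shared exponential variables come from min-wise sketching \cite{Coh}. The passage from an approximation property to a two-level preconditioner is classical \cite{Bra,Xu}, and preconditioners that are good in expectation appear, in a different form, in \cite{CKP}. What we add is the coarse space, its dimension bound, and the proof of its uniform approximation property on an arbitrary complex.

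\paragraph{Contributions}
\begin{itemize}
\item[\textbf{(i)}] We reduce the up-Laplacian of any weighted complex to a sparse problem of dimension $s\,m_k^{o(1)}$ (Proposition~\ref{prop:coarse} and Theorem~\ref{thm:gap}).
\item[\textbf{(ii)}] We obtain faster algorithms for resistances, for the sampling measure and for up-Laplacian systems (Theorems~\ref{thm:main} and~\ref{thm:add}).
\item[\textbf{(iii)}] We bound $s$ for all Vietoris--Rips complexes and derive a size--time trade-off for sparsifying any complex. We also show that a smaller exponent in the term $s^2$ would give a subquadratic algorithm for all sparse $2$-complexes, even if it were achieved only for complexes of high degree.
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:sparse} recalls sampling results and states the problem. Section~\ref{sec:cones} develops the method and proves the main theorems. Section~\ref{sec:bench} evaluates the bounds on several families, and Section~\ref{sec:disc} discusses their limits.

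\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite, and $X\approx_\eps Y$ means $(1-\eps)Y\preceq X\preceq(1+\eps)Y$. We write $\|x\|_X^2=x^\top Xx$, and $X^\dagger$ is the pseudo-inverse. The diagonal of $X$ is $\diag X$ as a vector and $\Diag X$ as a matrix. Absolute values of vectors and matrices are taken entrywise.

The order $k\ge1$ is fixed, and constants may depend on it. Costs count exact operations on real numbers, including square roots and draws from standard distributions. The symbol $\tO$ hides powers of $\log(m_{k+1}/\delta)$. ``With high probability'' means with failure probability at most $m_{k+1}^{-C}$, for any constant $C$ chosen in advance.

\subsection{Simplicial complexes}
A simplicial complex $\cK$ is a family of finite sets of nodes that is closed under taking subsets. Its members with $j+1$ nodes are the $j$-simplices. They form the set $\cV_j$, and $m_j=|\cV_j|$. Throughout, $\sigma$ denotes a $k$-simplex and $\tau$ a $(k+1)$-simplex. If $\sigma\subset\tau$, then $\sigma$ is a face of $\tau$ and $\tau$ is a coface of $\sigma$. Each $\tau$ has a weight $w(\tau)>0$, and
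\[
\deg\sigma=\sum_{\tau\supset\sigma}w(\tau).
\]
A $k$-simplex without cofaces does not affect the resistances, so we ignore such simplices. We abbreviate
\[
n=m_k,\qquad m=m_{k+1},\qquad a=2(k+2)\ge6 .
\]
Two cofaces of $\sigma$ share no other face, so $\sigma$ has fewer than $n$ cofaces. Hence $m\le n^2$. Also $n\le(k+2)m$.

\subsection{Laplacian Operators}
Orient the simplices and let $B=B_{k+1}\in\R^{n\times m}$ be the boundary matrix. Thus $B_{\sigma\tau}=\pm1$ if $\sigma\subset\tau$, and $B_{\sigma\tau}=0$ otherwise. Let $W$ be diagonal with entries $\sqrt{w(\tau)}$, and put
\[
A=WB^\top,\qquad L=L_k^\uparrow=A^\top A,\qquad L_{k+1}^\downarrow=AA^\top,\qquad D=\Diag L .
\]
Then $D_{\sigma\sigma}=\deg\sigma$. Each row of $A$ has $k+2$ nonzero entries, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:LD}
L\preceq \tfrac a2 D .
\end{equation}
A \emph{gap bound} is a number $\gamma\in[0,1]$ that does not exceed the smallest positive eigenvalue of $D^{-1}L$. The value $\gamma=0$, for which $\gamma^{-1/2}=\infty$, is always allowed.

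\section{Sparsification of Simplicial Complexes}\label{sec:sparse}

An \emph{$\eps$-sparsifier} of $\cK$ is a complex $\mathcal L$ with the same simplices up to order $k$ and a reweighted subset of the $(k+1)$-simplices, such that $L_k^\uparrow(\mathcal L)\approx_\eps L_k^\uparrow(\cK)$. Let $\Pi=AL^\dagger A^\top$ be the orthogonal projector onto $\im A$. The resistance vector, with the weights absorbed, and the sampling measure are
\[
\br=\diag\Pi,\qquad \bp=\br/\|\br\|_1 .
\]
Thus $\br_\tau=w(\tau)[B^\top L^\dagger B]_{\tau\tau}\le1$ and $\|\br\|_1=\rank A\le n$. Weights on the $k$-simplices would only rescale the columns of $A$, which leaves $\Pi$ unchanged.

More generally, the \emph{score} of a vector $y$ with respect to a matrix $G$ is $y^\top(G^\top G)^\dagger y$ if $y\perp\ker G$, and $\infty$ otherwise. The leverage scores of $G$ are the scores of its own rows, and they sum to $\rank G$. We use the following known result.

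\begin{theorem}[Row sampling, {\cite[Lemma 4 and Theorem 3]{CLM}}]\label{thm:sample}
Let $G$ have $c$ columns, and let $u_i$ be an upper bound on the leverage score of its $i$-th row. Independent sampling and rescaling of rows, with probabilities computed from $u$, gives either of the following. The failure probability is an arbitrarily small inverse power of $c$.
\begin{enumerate}
\item[(a)] For $\eps\in(0,1)$, a matrix $G'$ with $O(\eps^{-2}\|u\|_1\log c)$ rows and $G'^\top G'\approx_\eps G^\top G$.
\item[(b)] For $\alpha\in(0,1]$, a matrix $G'$ with $O(\alpha\|u\|_1\log c)$ rows and the following property. If $u_i'$ is the minimum of $u_i$ and the score of the $i$-th row of $G$ with respect to $G'$, then $u'$ still bounds the leverage scores of $G$ from above, and $\|u'\|_1\le3c/\alpha$.
\end{enumerate}
\end{theorem}

By part (a), knowing $\br$ up to a constant factor suffices to build an $\eps$-sparsifier with $O(\eps^{-2}n\log n)$ simplices of order $k+1$. This leads to the following task.

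\begin{problem}
Given $\cK$ and $\delta\in(0,1)$, approximate every entry of $\br$ and $\bp$ to relative error $\delta$, at a cost close to $m$ and with no assumption on the spectrum of $L$.
\end{problem}

\section{Sparsification Measure via Random Cones}\label{sec:cones}

\subsection{Density of States and Dispersion}
For a symmetric matrix $X$ with orthonormal eigenpairs $(\lambda_i,q_i)$, the local density of states $\mu_j(\cdot\mid X)$ is the probability measure that puts mass $(q_i)_j^2$ at $\lambda_i$. It is shown in \cite{SSGT} that $\br_\tau$ is the mass of $\mu_\tau(\cdot\mid L_{k+1}^\downarrow)$ away from zero. We measure the difficulty of the problem by the local densities of the up-Laplacian.

\begin{definition}[Dispersion]
For $\sigma\in\cV_k$ let
\[
\theta(\sigma)=\sum_{\tau\supset\sigma}\Big(\frac{w(\tau)}{\deg\sigma}\Big)^2 .
\]
The \emph{dispersion} of $\cK$ is $s=\sum_\sigma\theta(\sigma)$. We also put $s_\infty=n\max_\sigma\theta(\sigma)$.
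\end{definition}

The measure $\mu_\sigma(\cdot\mid L)$ has mean $\deg\sigma$ and variance $\sum_{\sigma'\ne\sigma}L_{\sigma\sigma'}^2=(k+1)\theta(\sigma)(\deg\sigma)^2$. So $\theta(\sigma)$ is its relative variance, up to the factor $k+1$. We have
\begin{equation}\label{eq:theta}
\frac1n\le\theta(\sigma)\le\max_{\tau\supset\sigma}\frac{w(\tau)}{\deg\sigma}\le 1,
\qquad 1\le s\le s_\infty\le n .
\end{equation}
For unit weights, $\theta(\sigma)=1/\deg\sigma$.

\subsection{Random Cone Interpolation}
Call a coface $\tau$ of $\sigma$ \emph{light} if $w(\tau)\le2\theta(\sigma)\deg\sigma$. If the other cofaces carry a fraction $\phi$ of $\deg\sigma$, then $\theta(\sigma)\ge2\theta(\sigma)\phi$, so $\phi\le1/2$. Let $\pi_\sigma$ be the probability distribution on the nodes $v$ for which $\sigma\cup v$ is a light coface, with $\pi_\sigma(v)$ proportional to $w(\sigma\cup v)$. For these nodes,
\begin{equation}\label{eq:pi}
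\pi_\sigma(v)\le\frac{2w(\sigma\cup v)}{\deg\sigma}\le4\theta(\sigma).
\end{equation}

Give each node $v$ an independent exponential variable $\xi_v$ of mean $1$, called its \emph{clock}. All simplices use the same clocks. The \emph{apex} $v(\sigma)$ is the node in the support of $\pi_\sigma$ that minimizes $\xi_v/\pi_\sigma(v)$. These ratios are independent exponential variables with rates $\pi_\sigma(v)$. Hence $v(\sigma)$ has distribution $\pi_\sigma$, and the minimum is exponential with mean $1$.

Writing $\tau=\sigma\cup v(\sigma)$, define the \emph{cone operator} $S\in\R^{n\times n}$ by
\begin{equation}\label{eq:S}
(Sx)_\sigma=x_\sigma-B_{\sigma\tau}(B^\top x)_\tau
=-B_{\sigma\tau}\sum_{\sigma'\subset\tau,\ \sigma'\ne\sigma}B_{\sigma'\tau}\,x_{\sigma'} .
\end{equation}
Each of the $k+1$ faces in the last sum contains the apex $v(\sigma)$.

\begin{lemma}\label{lem:one}
Let $U=I+|S|$. For every fixed $x\in\R^n$,
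\[
\E\|x-Sx\|_D^2\le a\|x\|_L^2,\qquad \E\|Ux\|_D^2\le a^2\|x\|_D^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:S} and \eqref{eq:pi},
\[
\E\|x-Sx\|_D^2=\sum_\sigma\deg\sigma\sum_v\pi_\sigma(v)(B^\top x)_{\sigma\cup v}^2
\le2\sum_\sigma\sum_{\tau\supset\sigma}w(\tau)(B^\top x)_\tau^2=a\|x\|_L^2 .
\]
The entry $(Ux)_\sigma$ is the sum of $x$ over the $k+2$ faces of $\sigma\cup v(\sigma)$. The same computation and the Cauchy--Schwarz inequality give
\[
\E\|Ux\|_D^2\le a\sum_\tau w(\tau)\Big(\sum_{\sigma'\subset\tau}x_{\sigma'}\Big)^2\le a(k+2)\|x\|_D^2 .\qedhere
\]
\end{proof}

When $\theta$ is nearly constant, $S$ already has few nonzero columns. To treat irregular complexes we compose several cone operators. Fix an integer $t\ge1$ and a function $\bar\theta\ge\theta$ on $\cV_k$, and put
\[
\bar s=\sum_\sigma\bar\theta(\sigma),\qquad
R=\Big(\frac{\max\bar\theta}{\min\bar\theta}\Big)^{1/t},\qquad \Lambda=\ln(tn^2).
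\]
Draw $t$ independent families of clocks $\xi^{(1)},\dots,\xi^{(t)}$, with operators $S_j$ and $U_j=I+|S_j|$. The \emph{coarse simplices} are
\[
\cC=\big\{\sigma:\ \xi^{(j)}_v\le4\Lambda R\,\bar\theta(\sigma)\text{ for some }v\in\sigma\text{ and some }j\big\}.
\]
Let $T_j$ be $S_j$ with the rows indexed by $\cC$ replaced by the corresponding rows of the identity. The \emph{cone interpolation} is $T=T_1T_2\cdots T_t$. It has at most $(k+1)^t$ nonzero entries per row and can be computed in $a^{O(t)}m$ operations.

\begin{lemma}\label{lem:T}
The expected number of nonzero columns of $T$ is at most $4t(k+1)\Lambda R\bar s+1$. Moreover,
\[
\E\,(I-T)^\top D(I-T)\preceq a^{2t}L,\qquad \E\,\Diag(T^\top DT)\preceq a^{2t}D .
\]
\end{lemma}

\begin{proof}
A clock is at most $u$ with probability at most $u$. Hence $\E|\cC|\le4t(k+1)\Lambda R\bar s$. With probability at least $1-tne^{-\Lambda}=1-1/n$, all $tn$ minima that define the apexes are at most $\Lambda$. We claim that on this event every nonzero column of $T$ is indexed by $\cC$. The first assertion follows, since the complementary event contributes at most $1$ to the expectation.

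Suppose that $T_{\sigma_0\sigma_t}\ne0$ with $\sigma_t\notin\cC$. There is a sequence $\sigma_0,\dots,\sigma_t$ with $(T_j)_{\sigma_{j-1}\sigma_j}\ne0$ for all $j$. Such a sequence is constant once it enters $\cC$, so none of its members lies in $\cC$. Therefore $\sigma_j$ contains the apex $v$ of $\sigma_{j-1}$ for the $j$-th family of clocks, and
\[
4\Lambda R\,\bar\theta(\sigma_j)<\xi^{(j)}_v\le\Lambda\pi_{\sigma_{j-1}}(v)\le4\Lambda\bar\theta(\sigma_{j-1}).
\]
This gives $R^t\bar\theta(\sigma_t)<\bar\theta(\sigma_0)$, contradicting the definition of $R$.

The matrices $T_j$ are dependent through $\cC$, so for the remaining bounds we dominate them by independent ones. Entrywise, $|T_j|\le U_j$ and $|x-T_jx|\le|x-S_jx|$. The identity $I-T=\sum_{j}T_1\cdots T_{j-1}(I-T_j)$ then gives
\[
|x-Tx|\le\sum_{j=1}^tU_1\cdots U_{j-1}|x-S_jx| .
\]
Within each term the factors are independent. Apply Lemma~\ref{lem:one} to them one at a time, from the left, and then use Minkowski's inequality:
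\[
\big(\E\|x-Tx\|_D^2\big)^{1/2}\le\sum_{j=1}^ta^{j-1/2}\|x\|_L\le a^t\|x\|_L .
\]
Similarly, for the coordinate vector $e_\sigma$ we have $|Te_\sigma|\le U_1\cdots U_te_\sigma$. So $\E\|Te_\sigma\|_D^2\le a^{2t}D_{\sigma\sigma}$, which is the last assertion.
\end{proof}

\subsection{From Expectation to Uniform Approximation}
One sample of $T$ may approximate some signals very poorly. The error matrices can be large, so their average need not concentrate after a few samples. Instead, we split a signal into parts and interpolate each part with a different sample. The best splitting is governed by a parallel sum \cite{AD}, that is, by a sum of inverses, and these are bounded.

We need the matrix Chernoff inequality \cite{Tro}. If $X_i$ are independent matrices of size at most $n$ with $0\preceq X_i\preceq I$, and $\sum_i\E X_i\succeq\mu I$, then $\sum_iX_i\succeq\frac\mu2I$ with probability at least $1-ne^{-\mu/8}$.

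\begin{lemma}\label{lem:split}
Let $K_1,\dots,K_\ell$ be independent positive semidefinite $n\times n$ matrices with $\E K_i\preceq K$. With probability at least $1-ne^{-\ell/16}$, every $x\in\R^n$ can be written as $x=x_1+\dots+x_\ell$ with
\[
\sum_{i=1}^\ell\|x_i\|_{K_i}^2\le\frac4\ell\|x\|_K^2 .
\]
\end{lemma}

\begin{proof}
Almost surely every $K_i$ vanishes on $\ker K$, so the component of $x$ in $\ker K$ can be added to $x_1$ at no cost. After restricting to $\im K$ and changing variables, we may assume $K=I$.

Put $X_i=(I+K_i)^{-1}$, so that $0\preceq X_i\preceq I$. The inequality $1/(1+u)\ge(3-u)/4$ for $u\ge0$ gives $\E X_i\succeq(3I-\E K_i)/4\succeq I/2$. By the matrix Chernoff inequality, $X=\sum_iX_i\succeq\frac\ell4I$ with the stated probability. The vectors $x_i=X_iX^{-1}x$ sum to $x$, and
\[
\sum_i\|x_i\|_{K_i}^2\le\sum_ix_i^\top X_i^{-1}x_i=x^\top X^{-1}x\le\frac4\ell\|x\|^2 .\qedhere
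\]
\end{proof}

\begin{proposition}[Coarse space]\label{prop:coarse}
Fix $\gamma\ge0$. In $\tO(a^{O(t)}m)$ operations one can compute a matrix $P\in\R^{n\times c}$ with no zero columns and at most $\rho=\tO(a^t)$ nonzero entries per row, for which the following holds with high probability. First, $c=\tO(\min\{n,tR\bar s\})$. Second, with $F=\Diag(P^\top DP)$, for every $x\in\R^n$ there is $z\in\R^c$ such that
\begin{equation}\label{eq:approx}
\|x-Pz\|_D^2+\gamma\|z\|_F^2\le4a^{2t}\big(\|x\|_L^2+\gamma\|x\|_D^2\big).
\end{equation}
\end{proposition}

\begin{proof}
Take $\ell=O(\log m)$ independent cone interpolations $T^{(1)},\dots,T^{(\ell)}$, and let $P$ consist of all their nonzero columns. By Lemma~\ref{lem:T}, we may apply Lemma~\ref{lem:split} to
\[
K_i=(I-T^{(i)})^\top D(I-T^{(i)})+\gamma\Diag(T^{(i)\top}DT^{(i)}),\qquad K=a^{2t}(L+\gamma D).
\]
Given the splitting $x=\sum_ix_i$, let $z$ list the entries of each $x_i$ that correspond to nonzero columns of $T^{(i)}$. Then $x-Pz=\sum_i(I-T^{(i)})x_i$, and $\gamma\|z\|_F^2$ is the total contribution of the diagonal terms to $\sum_i\|x_i\|^2_{K_i}$. By the Cauchy--Schwarz inequality, the left side of \eqref{eq:approx} is at most $\ell\sum_i\|x_i\|_{K_i}^2\le4\|x\|_K^2$.

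We always have $c\le\ell n$. By Lemma~\ref{lem:T} and Markov's inequality, $c=O(\ell t\Lambda R\bar s)$ with probability at least $1/2$. Repeat the construction $O(\log m)$ times and keep the matrix with the fewest columns. With high probability some trial meets the bound on $c$ and all trials satisfy \eqref{eq:approx}.
\end{proof}

\subsection{Efficient Solution of the Coarse Problem}
Put $G=AP$ and $Q=G^\top G+\gamma F$. Each row of $G$ has at most $a\rho$ nonzero entries. The Cauchy--Schwarz inequality gives $P^\top DP\preceq\rho F$, and so $G^\top G\preceq a\rho F$ by \eqref{eq:LD}.

The matrix $G$ has few columns but still has $m$ rows. The next lemma deals with this by known techniques: refinement sampling \cite{CLM}, a chain of decreasing regularizations \cite{LMP,KLM}, and Gaussian estimation of scores \cite{SS}. We include the proof because we need the cost for sparse rows. We use the standard tail bound
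\begin{equation}\label{eq:chi}
\Pr\big(|\chi^2_N/N-1|>\eta\big)\le2e^{-N\eta^2/8},\qquad 0<\eta<1 .
\end{equation}

\begin{lemma}\label{lem:solve}
Let $\gamma\in[0,1]$ and $\nu=\min\{c,\sqrt{\rho/\gamma}\}$. In $\tO(\rho^2m+\rho c\nu)$ operations one can construct, with high probability, a symmetric linear operator $Z$ with
\[
\tfrac14Q^\dagger\preceq Z\preceq Q^\dagger .
\]
Applying $Z$ to a vector in $\im Q$ costs $\tO(m+\rho c\nu)$.
\end{lemma}

\begin{proof}
If $c\le m^{1/3}$, compute $Q$ and $Z=Q^\dagger$ directly. Otherwise the conclusions of Theorem~\ref{thm:sample} hold with high probability, and we distinguish two cases.

\emph{Case $\nu=c$.} Append the rows of $(\gamma F)^{1/2}$ to $G$, so that $Q=G^\top G$. Suppose $G'$ consists of $\tO(c)$ rescaled rows of $G$. Conjugate gradients, started at zero, apply $(G'^\top G')^\dagger$ to a vector in $\im G'^\top$ exactly in at most $c$ steps \cite{Saad}. Such a solve costs $\tO(\rho c^2)$.

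For a standard Gaussian vector $g$ and a row $y^\top$ of $G$, the number $y^\top(G'^\top G')^\dagger G'^\top g$ is a centered Gaussian with variance $y^\top(G'^\top G')^\dagger y$. By \eqref{eq:chi}, $O(\log m)$ solves and products with $G$ overestimate all these variances by a factor of at most $2$. One more solve projects a Gaussian vector onto $\ker G'$. Almost surely, the rows not orthogonal to this projection are exactly those with infinite score.

Start from $u_i=1$. While $\|u\|_1>12c$, apply Theorem~\ref{thm:sample}(b) with $\alpha=12c/\|u\|_1$, and update $u$ using the estimated scores. The new sum is at most $6c/\alpha=\|u\|_1/2$, so there are $O(\log m)$ rounds. Theorem~\ref{thm:sample}(a) with $\eps=1/3$ then gives, after scaling, a matrix $G'$ with $\tO(c)$ rows and $Q\preceq G'^\top G'\preceq2Q$. Take $Z=(G'^\top G')^\dagger$.

\emph{Case $\nu<c$.} Now $\gamma>0$. Put $Q_\lambda=G^\top G+\lambda F$. Let $\lambda$ descend through the values $2^j\gamma$, from the smallest one above $a\rho$ down to $\gamma$. There are $O(\log c)$ such values. For each of them we maintain a matrix $G_\lambda$ with $\tO(c)$ rows, each with $O(\rho)$ nonzero entries, such that $N_\lambda=G_\lambda^\top G_\lambda$ satisfies $Q_\lambda\preceq N_\lambda\preceq2Q_\lambda$. Initially $G_\lambda=(2\lambda F)^{1/2}$.

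We have $\lambda F\preceq N_\lambda\preceq2(a\rho+\lambda)F$. Hence $O(\nu)$ steps of Chebyshev iteration preconditioned by $F$ define a symmetric linear operator $Z_\lambda$ with $\frac12N_\lambda^{-1}\preceq Z_\lambda\preceq N_\lambda^{-1}$ \cite{Saad}. The variance of $y^\top Z_\lambda G_\lambda^\top g$ is $y^\top Z_\lambda N_\lambda Z_\lambda y$. This is within a constant factor of $y^\top Q_{\lambda/2}^{-1}y$, because $Q_{\lambda/2}\preceq N_\lambda\preceq4Q_{\lambda/2}$. So $O(\log m)$ Gaussian vectors give, up to constant factors, the leverage scores of $G$ with the rows of $(\lambda F/2)^{1/2}$ appended. Their sum is $c$, and Theorem~\ref{thm:sample}(a) produces $G_{\lambda/2}$. At the end take $Z=Z_\gamma$.
\end{proof}

\subsection{A Down-Laplacian with a Spectral Gap}
We can now define the operator that replaces $L_{k+1}^\downarrow=AA^\top$:
\begin{equation}\label{eq:H}
H=A\big(D^{-1}+PZP^\top\big)A^\top=J+GZG^\top,\qquad\text{where } J=AD^{-1}A^\top .
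\end{equation}

\begin{theorem}[Spectral gap]\label{thm:gap}
Let $\gamma$ be a gap bound, and let $P$ and $Z$ satisfy the conclusions of Proposition~\ref{prop:coarse} and Lemma~\ref{lem:solve}. Then
\[
\frac{1}{48\,a^{2t+1}}\,\Pi\preceq H\preceq a\,\Pi .
\]
\end{theorem}

\begin{proof}
The matrix $H$ is symmetric and vanishes on $(\im A)^\perp$. By \eqref{eq:LD}, $J\preceq\frac a2I$. Since $Q\succeq G^\top G$, we also have $GZG^\top\preceq GQ^\dagger G^\top\preceq I$. This proves the upper bound.

Let $y\in\im A$. Write $y=Ax$ with $x$ orthogonal to $\ker L$ in the inner product defined by $D$. Then $\gamma\|x\|_D^2\le\|x\|_L^2=\|y\|^2$. Take $z$ from \eqref{eq:approx} and put $e=x-Pz$, so that
\[
y=Ae+Gz,\qquad \|e\|_D^2+\gamma\|z\|_F^2\le8a^{2t}\|y\|^2 .
\]
By \eqref{eq:LD}, $\|Gz\|^2=\|y-Ae\|^2\le2\|y\|^2+a\|e\|_D^2$. Therefore
\[
\|e\|_D^2+\|z\|_Q^2\le\big(2+8(a+1)a^{2t}\big)\|y\|^2\le12a^{2t+1}\|y\|^2 .
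\]
As $G^\top y\in\im Q$, the Cauchy--Schwarz inequality yields
\[
\|y\|^4=(y^\top Ae+y^\top Gz)^2
\le\big(y^\top Jy+y^\top GQ^\dagger G^\top y\big)\big(\|e\|_D^2+\|z\|_Q^2\big)
\le4\,y^\top Hy\cdot12a^{2t+1}\|y\|^2 .\qedhere
\]
\end{proof}

Thus $\br_\tau$ is also the mass of $\mu_\tau(\cdot\mid H)$ away from zero, and a polynomial of low degree now separates this mass from the kernel. We use
\[
f(\lambda)=1-(1-\lambda/a)^M .
\]
By Theorem~\ref{thm:gap}, for $0<\eta<1$,
\begin{equation}\label{eq:f}
(1-\eta)\Pi\preceq f(H)\preceq\Pi\qquad\text{whenever } M\ge48a^{2t+2}\ln(1/\eta).
\end{equation}
Algorithm~\ref{alg:cone} collects the steps.

\begin{algorithm}[ht]
\caption{Resistances via random cones}\label{alg:cone}
\begin{algorithmic}[1]
\REQUIRE complex $\cK$, gap bound $\gamma$ (possibly $0$), depth $t$, function $\bar\theta$, integers $M$, $N_z$
\STATE build $P$ from independent cone interpolations (Proposition~\ref{prop:coarse})
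\STATE form $G=AP$ and build $Z$ (Lemma~\ref{lem:solve})
\FOR{$j=1,\dots,N_z$}
\STATE draw a standard Gaussian vector $g_j\in\R^m$
\STATE $y_j\gets f(H)g_j$, using $M$ products with the operator \eqref{eq:H}
\ENDFOR
\STATE $\wh\br_\tau\gets N_z^{-1}\sum_j(y_j)_\tau^2$ for every $\tau$
\RETURN $\wh\br$ and $\wh\bp=\wh\br/\|\wh\br\|_1$
\end{algorithmic}
\end{algorithm}

\subsection{Error Bounds and the Choice of Constants}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\cK$ be any weighted simplicial complex, let $\delta\in(0,1)$, and let $\gamma$ be a gap bound, possibly $0$. Run Algorithm~\ref{alg:cone} with $M=\lceil48a^{2t+2}\ln(24/\delta)\rceil$ and $N_z=\lceil C\delta^{-2}\log m\rceil$, where $C$ is a sufficiently large constant. With high probability,
\[
|\wh\br_\tau-\br_\tau|\le\delta\,\br_\tau\quad\text{and}\quad
|\wh\bp_\tau-\bp_\tau|\le\delta\,\bp_\tau\qquad\text{for all }\tau\in\cV_{k+1}.
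\]
The number of operations is
\begin{enumerate}
\item[(a)] $\tO\big(\delta^{-2}(m_{k+1}+s\min\{s,\gamma^{-1/2}\})\big)\cdot2^{O(\sqrt{\log m_k})}$ for $\bar\theta=\theta$ and $t=\lceil\sqrt{\log m_k}\,\rceil$;
\item[(b)] $\tO\big(\delta^{-2}(m_{k+1}+s_\infty\min\{s_\infty,\gamma^{-1/2}\})\big)$ for $\bar\theta\equiv\max\theta$ and $t=1$.
\end{enumerate}
Within the same bounds, without the factor $\delta^{-2}$, one can compute from $b\in\im L$ a vector $x$ with $\|x-L^\dagger b\|_L\le\delta\|L^\dagger b\|_L$, with high probability.
\end{theorem}

\begin{proof}
Condition on the success of the first two steps. The numbers $(y_j)_\tau$, $j=1,\dots,N_z$, are independent centered Gaussians with variance $[f(H)^2]_{\tau\tau}$. Since $f(H)$ commutes with $\Pi$, \eqref{eq:f} with $\eta=\delta/24$ gives $(1-\delta/12)\Pi\preceq f(H)^2\preceq\Pi$. So the variance lies between $(1-\delta/12)\br_\tau$ and $\br_\tau$. By \eqref{eq:chi} with deviation $\delta/6$ and a union bound, $|\wh\br_\tau-\br_\tau|\le\frac\delta3\br_\tau$ for all $\tau$. Then $\wh\bp_\tau/\bp_\tau$ lies between $\frac{1-\delta/3}{1+\delta/3}\ge1-\delta$ and $\frac{1+\delta/3}{1-\delta/3}\le1+\delta$.

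By Proposition~\ref{prop:coarse} and Lemma~\ref{lem:solve}, the first two steps, and also each product with $H$, cost
\[
\tO\big(a^{O(t)}(m+R^2\bar s\min\{\bar s,\gamma^{-1/2}\})\big).
\]
There are $MN_z=\tO(a^{2t}\delta^{-2})$ products. In case (a), $\bar s=s$ and $R\le n^{1/t}$ by \eqref{eq:theta}, so $a^{O(t)}R^2=2^{O(\sqrt{\log n})}$. In case (b), $\bar s=s_\infty$ and $R=t=1$.

For the linear system, start from $x=0$ and repeat $M$ times the update
\[
x\gets x+a^{-1}(D^{-1}+PZP^\top)(b-Lx).
\]
Each update multiplies the vector $A(L^\dagger b-x)\in\im A$ by $I-H/a$, so \eqref{eq:f} gives the claim.
\end{proof}

Since $s_\infty\le m_k$, bound (b) is never worse than \eqref{eq:known}, up to logarithmic factors. For unit weights and degrees proportional to $m_0$, we have $s_\infty=O(m_0^k)$, and the gap-free cost is $\tO(\delta^{-2}(m_0^{k+2}+m_0^{2k}))$. This is nearly linear in the input size for $k=1$ and $k=2$. For larger $k$ the cost remains nearly linear given a gap bound $\gamma\ge m_0^{-4}$, whereas \eqref{eq:known} needs $\gamma\ge m_0^{-2}$.

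Relative error is what sampling requires. The additive guarantee in \eqref{eq:kid} asks for more precision on simplices of unusually large resistance, so we treat it separately. The density hypothesis of \cite{SSGT} is used there to obtain $\|\br\|_1\ge m_k/2$, and we assume this inequality directly. Below, $\omega>2$ is any exponent such that $N\times N$ matrices can be multiplied in $O(N^\omega)$ operations.

\begin{theorem}[Additive error]\label{thm:add}
Suppose that $\|\br\|_1\ge m_k/2$, and put $d=m_{k+1}/m_k$. With high probability, a probability vector $\wh\bp$ with $\|\bp-\wh\bp\|_\infty\le\delta/m_{k+1}$ can be computed
\begin{enumerate}
\item[(a)] at $O(d^2)$ times either cost in Theorem~\ref{thm:main};
\item[(b)] in $\tO\big(m_k^2+m_k^\omega d^{\,1-\omega}+\delta^{-2}m_k^2/d\big)$ operations, with no gap assumption, if all weights equal $1$ and the minimum degree is $\Omega(d)$.
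\end{enumerate}
\end{theorem}

\begin{proof}
(a) We have $\|\bp\|_\infty\le2/n$ and $d\ge1/2$. Apply Theorem~\ref{thm:main} with accuracy $\delta/(2d)$.

(b) As in deflated trace estimation \cite{MMMW}, we compute a low-rank part of $\Pi$ exactly and estimate the rest. Build $P$ and $H$ as in Theorem~\ref{thm:main}(b) with $\gamma=0$, so that $c=\tO(n/d)$. Choose $M=O(\log(m/\delta))$ so that \eqref{eq:f} holds with $\eta$ a small constant multiple of $\delta/m^2$. Put
\[
\Phi=\big[\,P,\ D^{-1}LP,\ \dots,\ (D^{-1}L)^{M-1}P\,\big],\qquad V=\im(A\Phi)\subseteq\im A .
\]
Let $\Pi_V$ be the orthogonal projector onto $V$. Put $\Pi'=\Pi-\Pi_V$ and $Y=(I-\Pi_V)f(H)$. Then $\Pi'$ is an orthogonal projector, and \eqref{eq:f} gives
\begin{equation}\label{eq:Y}
\|Y-\Pi'\|\le\eta,\qquad(1-\eta)^2\Pi'\preceq YY^\top\preceq\Pi' .
\end{equation}

\emph{The diagonal of $\Pi'$ is small.} Since $JA=AD^{-1}L$, the space $V$ is spanned by the columns of $J^jG$ for $0\le j<M$. For $1\le i\le M$,
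\[
H^i-J^i=\sum_{j=0}^{i-1}J^j\,GZG^\top H^{i-1-j}
\]
has its image in $V$. Hence $Y=(I-\Pi_V)f(J)$. On $[0,a]$ we have $f(\lambda)^2\le f(\lambda)\le M\lambda/a$. Also $J_{\tau\tau}=\sum_{\sigma\subset\tau}1/\deg\sigma=O(1/d)$. It follows that
\[
\Pi'_{\tau\tau}=\|\Pi'e_\tau\|^2\le2\|f(J)e_\tau\|^2+2\eta^2=O(M/d).
\]

\emph{The estimator.} With independent standard Gaussian vectors $g_j$, set
\[
\wh\br_\tau=[\Pi_V]_{\tau\tau}+\frac1{N_z}\sum_{j=1}^{N_z}(Yg_j)_\tau^2,\qquad \wh\bp=\wh\br/\|\wh\br\|_1 .
\]
By \eqref{eq:Y}, $\sum_j\|Yg_j\|^2$ lies within a factor $(1-\eta)^2$ of a $\chi^2$ variable with $N_z\rank\Pi'$ degrees of freedom, and $\rank\Pi'\le n$. So for $N_z\ge C\log m$, \eqref{eq:chi} and \eqref{eq:Y} give, with high probability,
\[
\|\wh\br-\br\|_\infty\le2\eta+O\Big(\frac Md\sqrt{\frac{\log m}{N_z}}\Big),\qquad
\big|\|\wh\br\|_1-\|\br\|_1\big|\le2\eta n+O\Big(\sqrt{\frac{n\log m}{N_z}}\Big).
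\]

We also need $d=O(\sqrt n)$. Let $\Delta$ be the minimum degree, and fix two nodes $v_1,v_2$ of some $k$-simplex. Using its cofaces, we can exchange $v_1$ for another node in at least $\Delta$ ways. We can then exchange $v_2$ for a node other than $v_1$ in at least $\Delta-1$ ways. Each resulting $k$-simplex arises at most twice, so $n\ge\Delta(\Delta-1)/2$, and $d=O(\Delta)=O(\sqrt n)$.

Consequently $\sqrt n=O(\|\br\|_1/d)$. A choice $N_z=\tO(\delta^{-2})$ makes the two errors at most $\delta/(8d)$ and $\delta\|\br\|_1/(8d)$, respectively. Then $\|\wh\br\|_1\ge n/4$, and since $\bp_\tau\le1/\|\br\|_1$,
\[
|\wh\bp_\tau-\bp_\tau|\le\frac{|\wh\br_\tau-\br_\tau|+\bp_\tau\big|\|\wh\br\|_1-\|\br\|_1\big|}{\|\wh\br\|_1}
\le\frac{\delta/(4d)}{n/4}=\frac\delta m .
\]

\emph{Cost.} Forming $\Phi$, $A\Phi$ and $L\Phi$ takes $\tO(mc)=\tO(n^2)$ operations. Forming $\Phi^\top L\Phi$, a generalized inverse $\Gamma$ of it \cite{IMH}, and $\Phi\Gamma$ takes $\tO(nc^{\omega-1})$. Now $\Pi_V=A\Phi\Gamma\Phi^\top A^\top$, so its diagonal costs $\tO(mc)$. Each product with $Y$ costs $\tO(m+nc)$, which is $\tO(n^2/d)$ because $d^2=O(n)$.
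\end{proof}

When $s_\infty^2=O(m_{k+1})$, part (a) costs $\tO(\delta^{-2}m_{k+1}^3m_k^{-2})$. Up to logarithms, this improves \eqref{eq:kid} by a factor $d/\delta$, and it removes the dependence on the spectrum. For fixed $\delta$, part (b) is polynomially faster than direct inversion as soon as $d\ge m_k^{\Omega(1)}$.

\section{Benchmark Families}\label{sec:bench}

We now evaluate the bounds on three kinds of complexes. The comparisons in this section are proved, and we report no numerical experiments.

\paragraph{Vietoris--Rips filtration}
The experiments of \cite{SSGT} use Vietoris--Rips complexes. Their simplices are the subsets of a point cloud whose diameter is at most a threshold $\epsilon$. Their degrees can be very uneven, but their dispersion is always small.

\begin{proposition}\label{prop:VR}
For any finite subset of $\R^h$ and any threshold $\epsilon>0$, the Vietoris--Rips complex with unit weights satisfies $s\le2\cdot3^h\,m_{k-1}/(k+1)$. Hence, for fixed $h$, the vectors $\br$ and $\bp$ can be approximated to relative error $\delta$, with high probability, in $\tO(\delta^{-2}(m_{k+1}+m_{k-1}^2))\,m_k^{o(1)}$ operations.
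\end{proposition}

\begin{proof}
Fix $\varphi\in\cV_{k-1}$. Its link is the graph on the nodes $v$ for which $\varphi\cup v$ is a $k$-simplex, where two nodes are adjacent if their distance is at most $\epsilon$. The degree of $v$ in the link is $\deg(\varphi\cup v)$. An independent set lies in a ball of radius $\epsilon$ and has pairwise distances above $\epsilon$. Comparing volumes shows that it has at most $3^h$ points. By the Caro--Wei bound \cite{AS}, every graph has an independent set of size at least $\sum_v1/(1+\deg v)$. Thus the sum of $1/\deg\sigma$ over the $\sigma\supset\varphi$ of positive degree is at most $2\cdot3^h$. Summing over $\varphi$ counts each $\sigma$ exactly $k+1$ times. Now apply Theorem~\ref{thm:main}(a) with $\gamma=0$.
\end{proof}

For $k=1$ and fixed $\delta$ the cost is $(m_2+m_0^2)^{1+o(1)}$, which is essentially the size of the list of triangles plus the distance matrix. Suppose the points are drawn from a fixed distribution, such as a mixture of two Gaussians, and $\epsilon$ is fixed. With probability tending to one, a constant fraction of them lies in a single ball of diameter $\epsilon$. Then $m_{k+1}=\Theta(m_0^{k+2})$, and the cost is $m_{k+1}^{1+o(1)}$ for $k=1$ and $k=2$, the two orders timed in \cite{SSGT}.

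\paragraph{Arbitrary complexes}
A sparsifier may simply keep the parts of a complex that have low degree. This gives a trade-off that needs no assumption on the dispersion.

\begin{corollary}\label{cor:sparse}
Let $\cK$ be any weighted complex, let $\eps\in(0,1)$, and put $\kappa=1+\log_2(\max w/\min w)$. With high probability one can compute an $\eps$-sparsifier whose number of $(k+1)$-simplices is
\begin{enumerate}
\item[(a)] $O(\eps^{-2}m_k\log m_k)$, in $(m_{k+1}+s^2)\,m_k^{o(1)}$ operations;
\item[(b)] $O(\kappa\Delta m_k+\eps^{-2}m_k\log m_k)$, in $\tO(m_{k+1}+(m_k/\Delta)^2)$ operations, for any chosen $\Delta\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), combine Theorem~\ref{thm:main}(a), for $\delta=1/2$ and $\gamma=0$, with Theorem~\ref{thm:sample}(a).

For (b), split $\cV_{k+1}$ into at most $\kappa$ classes, within which the weights differ by a factor of at most $2$. While some $\sigma$ has at least one but fewer than $\Delta$ remaining cofaces in some class, set those cofaces aside. This takes $\tO(m)$ operations and sets aside at most $\kappa\Delta n$ simplices. In the remaining complex, the heaviest coface of any $\sigma$ lies in a class that contains at least $\Delta$ cofaces of $\sigma$. So $\theta\le2/\Delta$ there, by \eqref{eq:theta}. If more than $n$ simplices remain, sparsify them by Theorems~\ref{thm:main}(b) and~\ref{thm:sample}(a). Finally, add back the simplices that were set aside, with their original weights.
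\end{proof}

For example, fix $\eps$ and $\alpha>0$. Every complex with polynomially bounded weight ratio can be reduced to $\tO(m_k^{1+\alpha})$ simplices of order $k+1$ in $\tO(m_{k+1}+m_k^{2-2\alpha})$ operations.

\paragraph{Hard complexes of high degree}
Theorem~\ref{thm:main} reduces a complex of degree $\Delta$ to a sparse problem of size about $m_k/\Delta$. For $k=1$ there is a converse: such a complex can contain an arbitrary $2$-complex of that size.

\begin{proposition}\label{prop:hard}
Let $\mathcal Y$ be a weighted $2$-complex with $N$ edges, and let $\Delta$ be an integer with $2\le\Delta\le\sqrt N$. In $\tO(N\Delta^2)$ operations one can add $O(N\Delta)$ edges and $O(N\Delta^2)$ triangles so that every edge lies in at least $\Delta$ triangles, $s_\infty=O(N)$, and all triangles of $\mathcal Y$ keep their resistances.
\end{proposition}

\begin{proof}
Every subgraph of the graph of $\mathcal Y$ has a node of degree at most $\sqrt{2N}$. Repeatedly removing such a node orders the nodes so that each has at most $\sqrt{2N}$ later neighbors. The edges from each node to its $i$-th later neighbor form a forest. Cut these forests into pieces of at most $\Delta$ edges. This partitions the edges into at most $N/\Delta+\sqrt{2N}\le3N/\Delta$ forests.

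For each piece $\cF$, take $\Delta$ new nodes. Add all triangles formed by three of these nodes, by two of them and an endpoint of an edge of $\cF$, or by one of them and an edge of $\cF$. Give the new triangles the largest weight that occurs in $\mathcal Y$. Each piece contributes $O(\Delta^2)$ edges and $O(\Delta^3)$ triangles. Every edge lies in at least $\Delta$ new triangles, so $\theta\le1/\Delta$ by \eqref{eq:theta}, and $s_\infty=O(N)$.

Write a $2$-cycle as $y=y_{\mathcal Y}+\sum_\cF y_\cF$, according to the origin of the triangles. An edge that meets the new nodes of $\cF$ lies only in triangles added for $\cF$, so $B_2y_\cF$ vanishes on it. Hence $B_2y_\cF$ is a $1$-cycle supported on the forest $\cF$, and it must be zero. Then also $B_2y_{\mathcal Y}=0$. So $\ker A^\top$ is a direct sum over these groups of triangles. The projector $\Pi$ is therefore block diagonal, and its block on $\mathcal Y$ is unchanged.
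\end{proof}

Take $\Delta=\lceil N^\alpha\rceil$ for a fixed $0<\alpha<1/2$. An algorithm of cost $m_2^{1+o(1)}+s_\infty^{2-\eta}$ on these complexes, with $\eta>0$, would approximate the resistances of every $2$-complex of size $O(N)$ in $N^{2-\Omega(1)}$ operations. We know of no such algorithm, and the Laplacian systems of such complexes are as hard as general sparse systems \cite{DKPZ}. This is a reduction, not an unconditional lower bound.

\section{Discussion}\label{sec:disc}

We have shown that, beyond the cost of reading a complex, computing its sampling measure is governed by the dispersion $s$ and not by the number of $k$-simplices. Small eigenvalues, which limit polynomial approximations of the down-Laplacian, are absorbed by a sparse coarse space of dimension about $s$. The construction of this space uses only incidences and weights.

The result has limits. If a constant fraction of the $k$-simplices have boundedly many cofaces, then $s=\Theta(m_k)$, and Theorem~\ref{thm:main} only matches \eqref{eq:known}. The gap-free cost for dense complexes is not nearly linear when $k\ge3$. Our operation counts assume exact arithmetic, most notably in the conjugate gradient step of Lemma~\ref{lem:solve}. The solver of \cite{Kel} is a natural replacement for that step, but we have not carried out a finite-precision analysis.

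Two questions remain open. One is whether the factor $2^{O(\sqrt{\log m_k})}$ in Theorem~\ref{thm:main}(a) can be made polylogarithmic. The other is whether every complex can be sparsified to $m_k^{1+o(1)}$ simplices in almost linear time. Proposition~\ref{prop:hard} is no obstacle to this, since a sparsifier needs only upper bounds on the resistances.

\end{document}
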